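# The Largest Rate Certified by the Sphere, Tangential and Tangential-Sphere Bounds for Trellis Codes of Given Width over AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuang, Liu and Ma extended the sphere bound (SB), the tangential bound (TB) and the tangential-sphere bound (TSB) to general codes, and computed the required spectra on a trellis. We determine how far these bounds can improve on the union bound for long trellis codes. Consider codes of length $n$ and energy at most $nS$, in unit-variance noise, with at most $e^{\kappa n+o(n)}$ states after each symbol. For each bound, we find the exact supremum $R^*(\kappa,S)$ of the rates at which it can tend to zero. Above $R^*$, the bound tends to one for every such sequence of codes. For subexponential trellises, $R^*$ is the cutoff rate $R_0$, as it is for the union bound, although such trellises achieve capacity. For small $\kappa$, the gain over $R_0$ is an explicit multiple of $\sqrt\kappa$ to leading order. We also show that, on subexponential trellises, the limit $R_0$ applies to every bound that is monotone in the full cumulative distance spectrum.

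## I. Introduction

The maximum-likelihood (ML) error probability of a given code is usually estimated from its distance spectrum. The union bound (UB) is the simplest such estimate, and it fails above the cutoff rate. Gallager's first bounding technique is a standard remedy [1]. It leads to the TB of Berlekamp [2], the SB of Kasami *et al.* [3] and of Herzberg and Poltyrev [4], and the TSB of Poltyrev [5]. Divsalar [6] obtained thresholds of such bounds for a prescribed binary weight spectrum. Twitto and Sason [7] showed that certain refinements of the TSB have the same exponent as the TSB.

Zhuang, Liu and Ma [8] extended the three bounds to codes without geometrical uniformity or equal energy. Spectra of general codes are hard to obtain, so they assume a trellis of moderate size and compute the spectra on a product error trellis. This raises a question: how much can the bounds gain on codes for which that computation is feasible? The codes themselves are no obstacle, since trellis codes achieve capacity [9].

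We say that a bound *certifies* a rate if it tends to zero along some sequence of codes of at least that rate. The results and the organization of the paper are as follows.

1. Sec. II puts the four bounds in a common form. Sec. III determines, for each of them, the supremum of the rates certified with energy at most $nS$ and trellis width $e^{\kappa n+o(n)}$. For the TSB it is
$$
\inf_{m\ge1}\left\{(m-1)\kappa+\min_{\delta}\left[\frac12\ln\frac1{4\delta(1-\delta)}+\frac m2\ln\frac{m-\delta}{m-(1+S)\delta}\right]\right\},
$$
where $m$ is an integer, $0<\delta\le1/2$ and $(1+S)\delta<m$. The converse covers nonlinear, time-varying trellises and unequal energies. It holds even if only single error events are counted and the Gallager region is optimized separately for each codeword.

2. Sec. IV treats every bound that is monotone in the full cumulative distance spectrum. For each rate above the cutoff rate, we construct a sequence of binary linear codes whose error probability tends to one. Their spectra lie below those of *all* long trellis codes with that rate, average energy at most $nS$ and a small enough width exponent.

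3. Sec. V gives numerical values, and Sec. VI concludes.

Several ingredients are known. Cutting a trellis into windows, at the price of one state per cut, is the method of Lafourcade and Vardy [10], who related trellis complexity to minimum distance. Counting pairs in a random cap is an Elias-type argument. Kougang-Yombi and Hązła [11] recently used a related double count in the opposite direction, to bound spectra from above. The exponent $\gamma$ below is of the kind computed in [6]. Without a width constraint, the achievability of capacity with conical regions goes back to Shannon [12]. To our knowledge, the dependence of the certified rate on trellis width has not been determined before.

## II. The Parameterized Bounds for Trellis Codes

### A. Trellis Codes

A code $\mathcal C\subset\mathbb R^n$ has $M$ equiprobable codewords and rate $(\ln M)/n$. The noise $Z$ is standard Gaussian, so energy $nS$ corresponds to the signal-to-noise ratio (SNR) $S$. We fix $S>0$ and let $n\to\infty$. The restriction of a vector $s$ to a set $I$ of coordinates is written $s_I$.

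A *trellis* for $\mathcal C$ has $n$ stages, one initial state, one final state and one real label on each branch. Its paths are in one-to-one correspondence with the codewords. Its *width* is the largest number of states at any time.

The trellises of [8] may carry several symbols per branch. Subdividing each branch into a chain gives a trellis in our sense. Its width is at most the largest number of branches in an original section, and the single error events defined next are unchanged. The algorithm of [8] visits every pair of branches in a section. Hence the width is $e^{o(n)}$ whenever that algorithm runs in subexponential time.

A *single error event* of a codeword $s$ is a path that leaves the path of $s$ once and follows it from the first common state onward. We identify the event with its error vector $d\neq0$, which is supported on the interval of stages where the two paths differ. Every codeword $s'$ decomposes as
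$$
s'=s+d_1+\dots+d_h, \tag{1}
$$
where the $d_i$ are single error events of $s$ on disjoint intervals. No interval straddles a time at which $s$ and $s'$ share a state.

### B. The Four Bounds

Two indicators $a,b\in\{0,1\}$ specify the bound:
$$
\text{UB}:(a,b)=(0,0),\qquad \text{SB}:(0,1),\qquad \text{TB}:(1,0),\qquad \text{TSB}:(1,1).
$$
One of the four pairs is fixed throughout Secs. II and III.

Let $\Omega_k(\tau)$ be the probability that a given coordinate of a uniform unit vector in $\mathbb R^k$ is at least $\tau$. We use the following standard estimates (see [12]). For $k\ge3$, $0\le\tau\le1$, $y\ge0$ and an absolute constant $K_0$,
$$
\frac{(1-\tau^2)^{\frac{k-1}2}}{K_0\sqrt k}\le\Omega_k(\tau)\le(1-\tau^2)^{\frac{k-1}2},\qquad
\frac{e^{-y^2/2}}{K_0(1+y)}\le Q(y)\le e^{-y^2/2}. \tag{2}
$$

The parameters of the bounds are independent variables $z\sim\mathcal N(0,1)$ and $r\ge0$ with $r^2\sim\chi^2_{n-a}$. If $a=1$, then $z$ is the noise component along $-s$ and $r$ is the norm of the remaining noise. If $a=0$, then $r=\|Z\|$ and $z$ is not used.

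For an error vector $d$, let $\theta$ be the angle between $d$ and $-s$. The conditional pair-wise error probability in [8] is
$$
p_2(s,d)=\begin{cases}Q(\beta),&b=0,\\ \Omega_{n-a}(\beta/r),&b=1,\end{cases}
\qquad \beta=\frac{\|d\|-2az\cos\theta}{2\sqrt{1-a\cos^2\theta}}. \tag{3}
$$
A zero denominator gives $\beta=\pm\infty$. For $s=0$, any axis may be used.

**Definition 1.** Let $U(s)=\mathbb E\min\{1,\sum_d p_2(s,d)\}$, where $d$ runs over the single error events of $s$ and the expectation is over $(z,r)$. Define
$$
U^-(\mathcal C)=\frac1M\sum_sU(s),\qquad
U^+(\mathcal C)=\mathbb E\min\Big\{1,\frac1M\sum_s\sum_{s'\ne s}p_2(s,s'-s)\Big\}.
$$

If $\langle Z,d\rangle<\|d\|^2/2$ for all single error events, then (1) gives the same inequality for all error vectors. Thus $s+Z$ lies in the open Voronoi cell of $s$ with probability at least $1-U(s)$. Together with concavity of the minimum, this gives
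$$
\Pr\{E\}\le U^-(\mathcal C)\le U^+(\mathcal C),
$$
where $E$ is the ML error event.

The bounds of [8] equal $U^+$ when the full spectrum is used. They lie between $U^-$ and $U^+$ when the single-event spectrum is used. We prove the converse for $U^-$ and the achievability for $U^+$, so the results cover all these versions.

### C. The Rate Function

Define
$$
\varphi(x)=\begin{cases}x/2,&b=0,\\-\frac12\ln(1-x),&b=1,\end{cases}
\qquad
\gamma(t)=\varphi\Big(\frac t{1-at/S}\Big),
$$
with the value $+\infty$ at and beyond the first singularity. Where $\gamma$ is finite,
$$
\gamma'(t)=\frac1{2(1-at/S)(1-at/S-bt)}. \tag{4}
$$
Both $\varphi$ and $\gamma$ are convex and vanish at zero, so they are superadditive. Let $\psi(\delta)=-\frac12\ln(4\delta(1-\delta))$ for $0<\delta\le\frac12$, and $\psi(\delta)=0$ for $\delta>\frac12$. This function is also convex.

**Definition 2.** For $0<\lambda\le1$, $0<w\le S$, integers $m\ge1$ and $\kappa\ge0$, let
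$$
\Phi(\lambda,w)=\min_{0<\delta\le1/2}\,[\lambda\psi(\delta)+\gamma(w\delta)],
$$
$$
F_m(S)=m\,\Phi\Big(\frac1m,\frac Sm\Big)=\min_{0<\delta\le1/2}\Big[\psi(\delta)+m\,\varphi\Big(\frac{S\delta}{m-a\delta}\Big)\Big],
$$
$$
R^*(\kappa,S)=\inf_{m\ge1}\,[F_m(S)+(m-1)\kappa].
$$

Informally, $n\Phi(\lambda,w)$ is the amount of information that the bound can certify in a window of length $\lambda n$ and energy $wn$. Each $F_m$ is continuous and increasing in $S$. Since $\gamma(t)\ge t/2$ and $\gamma'(0)=1/2$,
$$
\inf_mF_m(S)=\lim_{m\to\infty}F_m(S)=R_0(S):=\min_\delta\,[\psi(\delta)+S\delta/2]. \tag{5}
$$
This is the cutoff rate of the power-constrained AWGN channel [13]. The minimizer in (5) is $\delta_0=2/(S+2+\sqrt{S^2+4})$.

We need three properties of $\Phi$. The first will fix the size of the caps in the converse.

**Lemma 1.** Let $0<\lambda\le1$, $0<w\le S$ and $\eta>0$. There is $c>1$ such that $\gamma(w/c)<\infty$ and
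$$
\gamma(w\delta)+\frac\lambda2\ln\frac{c(1-c\delta)}{1-\delta}\le\Phi(\lambda,w)+\eta\qquad\text{for }0\le\delta<1/c. \tag{6}
$$

*Proof.* Put $g(\delta)=\gamma(w\delta)$, $\alpha_1=aw/S\le1$ and $\alpha_2=\alpha_1+bw$. Then $g$ is finite for $\alpha_2\delta<1$, and
$$
g'(\delta)=\frac{w}{2(1-\alpha_1\delta)(1-\alpha_2\delta)}.
$$
The convex function $\lambda\psi+g$ attains its minimum at a stationary point $\delta_*\in(0,\frac12)$. Let $c_0=1/(2\delta_*)>1$.

We claim that $c_0\ge\alpha_2$. This is clear if $\alpha_2\le1$. Otherwise $b=1$ and $w=\alpha_2-\alpha_1$. At $\delta=1/(2\alpha_2)$ we then have
$$
g'=2\alpha_2\frac{\alpha_2-\alpha_1}{2\alpha_2-\alpha_1}\ \ge\ 2\lambda\alpha_2\frac{\alpha_2-1}{2\alpha_2-1}=-\lambda\psi'.
$$
Hence $\delta_*\le1/(2\alpha_2)$, as claimed.

Let $h(\delta)=\frac\lambda2\ln\frac{c_0(1-c_0\delta)}{1-\delta}$. Substitution gives $h(\delta_*)=\lambda\psi(\delta_*)$ and $h'(\delta_*)=\lambda\psi'(\delta_*)$. Moreover,
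$$
\frac{g'(\delta)}{-h'(\delta)}=\frac{w}{\lambda(c_0-1)}\cdot\frac{1-\delta}{1-\alpha_1\delta}\cdot\frac{1-c_0\delta}{1-\alpha_2\delta}.
$$
This ratio is non-increasing on $[0,1/c_0)$ and equals one at $\delta_*$. Therefore $g+h$ is maximal at $\delta_*$, where its value is $\Phi(\lambda,w)$.

Take $c=c_0e^\eta$. Then $c>\alpha_2$ and $c(1-c\delta)\le e^\eta c_0(1-c_0\delta)$, which proves the lemma. ∎

A trellis cannot in general be cut into $m$ windows of equal length and equal energy. The next lemma shows that it suffices to balance one combination of the two.

**Lemma 2.** For each $m$ there is $\xi\in(0,1)$ such that $\Phi(\lambda,w)\le F_m(S)/m$ whenever $\xi\lambda+(1-\xi)w/S\le1/m$.

*Proof.* Let $\delta_*<\frac12$ be the minimizer at $(1/m,S/m)$, and put $t=S\delta_*/m$. Choosing $\delta=\min\{t/w,\frac12\}$ gives
$$
\Phi(\lambda,w)\le\lambda\psi(t/w)+\gamma(t),
$$
with equality at $(1/m,S/m)$. If $w\le2t$, the first term vanishes and the conclusion holds.

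For $w>2t$ we have $\psi(t/w)=\ln\cosh\big(\frac12\ln(w/t-1)\big)$. The function $\ln\ln\cosh y$ is increasing for $y>0$. It is also concave, because its second derivative has the sign of $\ln\cosh y-\sinh^2y\le0$. Hence $\ln\lambda+\ln\psi(t/w)$ is concave in $(\lambda,w)$ and has positive partial derivatives. It lies below its tangent plane at $(1/m,S/m)$. Normalizing the coefficients of that plane gives $\xi$. ∎

**Lemma 3.** The function $\Phi_0(\lambda)=\Phi(\lambda,\lambda S)$, with $\Phi_0(0)=0$, is convex, non-decreasing and Lipschitz on $[0,1]$. It is positive for $\lambda>0$.

*Proof.* The formula $\Phi_0(\lambda)=\min_{t>0}[\lambda\psi(t/(\lambda S))+\gamma(t)]$ gives a finite positive value for every $\lambda>0$. The bracket is jointly convex, since its first term is the perspective of a convex function. Thus $\Phi_0$ is finite, convex and nonnegative on $[0,\infty)$ and vanishes at zero. The assertions follow. ∎

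## III. The Largest Certified Rate

### A. The Converse

Fix $\varepsilon\in(0,1)$, and call a codeword $s$ *good* if $U(s)\le1-\varepsilon$. For an error vector $d$ of $s$, put
$$
x(d)=\frac{\|d\|^2}{4n(1-a\cos^2\theta)}.
$$

**Lemma 4.** A ball of squared radius $D$ contains at most $\varepsilon^{-2}e^D$ good codewords.

*Proof.* Let $y$ be the center of the ball. The open Voronoi cell $V_s$ of a good codeword $s$ has probability at least $\varepsilon$ under $\mathcal N(s,I)$. By the Cauchy–Schwarz inequality, $\varepsilon^2\le e^{\|s-y\|^2}\Pr\{y+Z\in V_s\}$. Summing over the disjoint cells gives the result. ∎

**Lemma 5.** Fix $\rho>0$, $\eta_1>0$ and $x_0$ with $\varphi(x_0)<\infty$. Call a single error event *admissible* if $1-a\cos^2\theta\ge\rho$ and $x(d)\le x_0$. There is a constant $K$ such that, for all large $n$, every trellis code and every good codeword $s$,
$$
\sum_{s'}\exp\Big(-(1+\eta_1)n\sum_i\varphi(x(d_i))\Big)\le e^{K\sqrt n}. \tag{7}
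$$
Here $s'$ runs over the codewords whose events $d_i$ in (1) are all admissible.

*Proof.* With probability at least $\varepsilon$, we have $\sum_dp_2(s,d)<1$. By Chebyshev's inequality, this holds for some $(z,r)$ with $|z|\le K_1$ and $r^2\ge n-K_1\sqrt n$, where $K_1$ depends only on $\varepsilon$. Fix this pair.

For an admissible $d$, write $x=x(d)$. Then $\beta\le y:=\sqrt{nx}+K_1/\sqrt\rho$. For each $\eta'>0$ there is $K_2$ such that, for large $n$,
$$
\frac{y^2}{n-K_1\sqrt n}\le x':=(1+\eta')x+\frac{K_2}n.
$$
The function $\varphi$ is Lipschitz on a neighborhood of $[0,x_0]$, and $\varphi(x)\ge x/2$. So a small enough $\eta'$ gives $\varphi(x')\le(1+\eta_1)\varphi(x)+K_3/n$. By (2) and (3),
$$
p_2(s,d)\ge\frac{\omega(d)}{K\sqrt n},\qquad \omega(d):=e^{-(1+\eta_1)n\varphi(x(d))}.
$$
Hence $\sum_d\omega(d)\le K\sqrt n$, the sum being over admissible events. A codeword is determined by its set of events, so the left side of (7) is at most $\prod_d(1+\omega(d))\le e^{K\sqrt n}$. ∎

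**Proposition 1.** In a sequence of trellis codes of width at most $e^{\kappa n+o(n)}$, the set $G$ of good codewords of energy at most $nS$ satisfies $|G|\le e^{nR^*(\kappa,S)+o(n)}$.

*Proof.* Fix $m$. We show that $\limsup\frac1n\ln|G|\le F_m(S)+(m-1)\kappa$. Pass to a subsequence that attains the upper limit, and to further subsequences as needed. All $o(\cdot)$ terms below are uniform over the codewords concerned.

*Step 1: Choice of windows.* Classify $s\in G$ by the sequence $\lfloor(s_1^2+\dots+s_i^2)/\sqrt n\rfloor$, $1\le i\le n$. This sequence is non-decreasing and bounded by $S\sqrt n$, so there are at most $(n+1)^{S\sqrt n}=e^{o(n)}$ classes. Keep the largest class. Its members satisfy
$$
\big|\|s_I\|^2-\|s'_I\|^2\big|\le2\sqrt n\quad\text{for every interval }I. \tag{8}
$$

Fix a member $s^\circ$, and assume that $\|s^\circ\|^2/n\to S'\le S$. If $S'=0$, Lemma 4 gives $|G|\le e^{o(n)}$. Otherwise, since $F_m$ is increasing, we may rename $S'$ as $S$.

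With $\xi$ from Lemma 2, give coordinate $i$ the weight
$$
\frac\xi n+(1-\xi)\frac{(s^\circ_i)^2}{\|s^\circ\|^2}.
$$
Let $i_0=0$, and let $i_j$ be the first index at which the cumulative weight reaches $j/m$. Then $i_m=n$. The $j$th *window* is $(i_{j-1},i_j]$. Its *core* is the window without $i_j$, and has weight at most $1/m$.

Let $\ell_j$ be the length of the core. We may assume that $\ell_j/n\to\lambda_j$, and that the energy of $s^\circ$ on the core is $nw_j+o(n)$. Call window $j$ *active* if $\lambda_j>0$ and $w_j>0$. By Lemma 2,
$$
\sum_{j\text{ active}}\Phi(\lambda_j,w_j)\le F_m(S). \tag{9}
$$

Let $J$ consist of $i_1,\dots,i_m$ and all cores with $\lambda_j=0$. Then $k=|J|=o(n)$. The vectors $s_J$ lie in a ball of radius $\sqrt{2nS}$, which can be covered by $(1+2\sqrt{2nS/k})^k=e^{o(n)}$ balls of radius $\sqrt k$. Classify the codewords again, by such a ball and by the states after stages $i_1,\dots,i_{m-1}$. The largest class $H$ satisfies
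$$
|H|\ge|G|\,e^{-(m-1)\kappa n-o(n)}. \tag{10}
$$

For active $j$, let $u_j(s)$ be the restriction of $s$ to the core, normalized to unit length. For $s,s'\in H$, put $\delta_j=\|u_j(s)-u_j(s')\|^2/4$ and $t_j=w_j\delta_j$. For inactive $j$, put $t_j=0$. In both cases, the squared distance between $s$ and $s'$ on window $j$ is $4nt_j+o(n)$.

*Step 2: A codeword with many neighbors.* Fix $\eta>0$. For active $j$, take $c_j$ from Lemma 1 and put $\tau_j=\sqrt{1-1/c_j}$. Draw independent uniform unit vectors $y_j\in\mathbb R^{\ell_j}$. Let $Y$ count the $s\in H$ with $\langle u_j(s),y_j\rangle\ge\tau_j$ for all active $j$. By (2),
$$
\mathbb EY\ge|H|\,e^{-o(n)}\prod_jc_j^{-(\ell_j-1)/2},
$$
where products run over the active windows.

If both $s$ and $s'$ are counted, then $y_j$ has inner product at least $\tau_j/\sqrt{1-\delta_j}$ with the unit vector along $u_j(s)+u_j(s')$. The probability of this event is zero if $\delta_j\ge1/c_j$. Otherwise, by (2), it is at most
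$$
\Big(\frac{1-c_j\delta_j}{c_j(1-\delta_j)}\Big)^{(\ell_j-1)/2}.
$$
Since $(\mathbb EY)^2\le\mathbb EY^2$, some $s\in H$ satisfies
$$
|H|\le e^{o(n)}\sum_{s'\in H'}\prod_j\Big(\frac{c_j(1-c_j\delta_j)}{1-\delta_j}\Big)^{(\ell_j-1)/2},
$$
where $H'=\{s'\in H:\delta_j<1/c_j\text{ for all active }j\}$.

Put $\Gamma(s')=\sum_j\gamma(t_j)$. On $H'$, this is bounded by the constant $\Gamma_0=1+\sum_{j\text{ active}}\gamma(w_j/c_j)$. Multiply (6) by $(\ell_j-1)/\lambda_j=n+o(n)$ and use (9). We obtain
$$
|H|\le e^{n(F_m(S)+m\eta)+o(n)}\sum_{s'\in H'}e^{-n\Gamma(s')}. \tag{11}
$$

*Step 3: Bounding the sum.* By Lemma 4, the codewords with $\|s-s'\|^2\le\eta n$ contribute at most $\varepsilon^{-2}e^{\eta n}$ to the sum in (11).

Now let $s'\in H'$ satisfy $\|s-s'\|^2>\eta n$. The two paths share a state at every cut, so each event in (1) lies in one window. We claim that all these events have $1-a\cos^2\theta\ge\rho$, for a constant $\rho>0$, and that
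$$
\sum_{d\text{ in window }j}x(d)\le\frac{t_j}{1-at_j/S}+o(1). \tag{12}
$$
This is immediate for $a=0$, so let $a=1$. For an event $d$ on an interval $I$, the Cauchy–Schwarz inequality and (8) give
$$
\cos^2\theta\le\frac{\|s_I\|^2}{\|s\|^2},\qquad \big|2\langle s,d\rangle+\|d\|^2\big|\le2\sqrt n .
$$

*Case 1:* $\|d\|^2\ge n^{3/4}$. The second estimate gives $\cos^2\theta\le(1+o(1))\|d\|^2/(4\|s\|^2)\le t_j/S+o(1)$.

*Case 2:* $\|s_I\|^2\le n^{7/8}$. The first estimate gives $\cos^2\theta=o(1)$.

*Case 3:* Neither condition holds. There are $O(n^{1/8})$ such events, because their intervals are disjoint. For each of them, (8) yields
$$
\eta n<\|s-s'\|^2\le\|d\|^2+2\|s_{I^c}\|^2+2\|s'_{I^c}\|^2\le4\|s_{I^c}\|^2+o(n).
$$
Thus $\sin^2\theta\ge\|s_{I^c}\|^2/\|s\|^2\ge\eta/(5S)$ for large $n$. These events contribute $O(n^{-1/8})$ to the left side of (12).

For active windows $t_j/S\le1/c_j<1$, and for inactive windows $t_j=0$. So the events of Cases 1 and 2 have $\sin^2\theta$ bounded away from zero, and contribute at most $t_j/(1-t_j/S)+o(1)$. The claim follows.

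Since $\gamma(w_j/c_j)<\infty$, the right side of (12) stays below a fixed $x_0$ with $\varphi(x_0)<\infty$. All events of $s'$ are therefore admissible. Superadditivity of $\varphi$ and (12) give
$$
\sum_i\varphi(x(d_i))\le\Gamma(s')+o(1).
$$
With $\eta_1=\eta/\Gamma_0$, it follows that
$$
e^{-n\Gamma(s')}\le e^{\eta n+o(n)}\exp\Big(-(1+\eta_1)n\sum_i\varphi(x(d_i))\Big).
$$
By Lemma 5, the whole sum in (11) is at most $e^{\eta n+o(n)}$. Combine this with (10) and let $\eta\to0$. ∎

**Theorem 1.** Let $\mathcal C_n$ be trellis codes of width at most $e^{\kappa n+o(n)}$ and rate at least $R>R^*(\kappa,S)$.

1. If every codeword has energy at most $nS$, then $U^-(\mathcal C_n)\to1$.
2. If the average energy is at most $nS$, then $\liminf U^-(\mathcal C_n)>0$.

*Proof.* In the first case, Proposition 1 shows that the fraction of good codewords tends to zero, for every $\varepsilon>0$.

In the second case, continuity of the $F_m$ gives $S_1>S$ with $R^*(\kappa,S_1)<R$. By Markov's inequality, a fraction at least $1-S/S_1$ of the codewords have energy at most $nS_1$. Proposition 1 at $S_1$ gives $\liminf U^-(\mathcal C_n)\ge1-S/S_1$. ∎

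### B. The Matching Construction

We divide the frame into $N$ blocks. Each interval of blocks receives a part of the message, which affects only those blocks. The next lemma chooses the rates of these parts.

**Lemma 6.** Let $\kappa>0$ and $0<\eta<1$. For all large $N$, there are numbers $r_I\ge0$, indexed by the nonempty intervals $I\subseteq\{1,\dots,N\}$, such that
$$
\sum_Ir_I=(1-\eta)R^*(\kappa,S),\qquad\sum_{I\ni k}r_I\le\kappa,\qquad\sum_{I\subseteq T}r_I\le(1-\eta)\Phi_0\Big(\frac{|T|}N\Big) \tag{13}
$$
for every block $k$ and every interval $T$.

*Proof.* For $0<\lambda\le1$, let $P(\lambda)=\inf_{m\ge1}m[\Phi_0(\lambda/m)+\kappa]$. Then $P(1)=R^*+\kappa$. By Lemma 3, $P$ is non-decreasing and has the same Lipschitz constant $K$ as $\Phi_0$. Put $P_0=0$ and $P_k=P(k/N)$. Convexity gives $(m+1)\Phi_0\big(\frac{\lambda+\lambda'}{m+1}\big)\le m\Phi_0(\lambda/m)+\Phi_0(\lambda')$. Hence
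$$
P_q-P_p\le\Phi_0\Big(\frac{q-p}N\Big)+\kappa\qquad(0\le p<q\le N), \tag{14}
$$
where the case $p=0$ follows by taking $m=1$ in the definition of $P$.

For $0<y\le R^*$, let $I(y)$ be the interval from $\min\{k:P_k\ge y\}$ to $\min\{k:P_k\ge y+\kappa\}$. Let $r_I$ be $1-\eta$ times the measure of $\{y:I(y)=I\}$. The first relation in (13) is then clear.

We have $k\in I(y)$ exactly when $P_{k-1}-\kappa<y\le P_k$. The positive $y$ with this property have measure at most $\kappa+K/N$, also for $k=1$. This gives the second relation for large $N$.

Finally, $I(y)\subseteq(p,q]$ exactly when $P_p<y\le P_q-\kappa$. So (14) gives the third relation. ∎

**Theorem 2.** Let $\kappa>0$ and $0<R<R^*(\kappa,S)$. There is $c>0$ such that, for all large $n$, some trellis code has rate at least $R$, width at most $e^{\kappa n}$, all energies equal to $nS$, and $U^+\le e^{-cn}$.

*Proof.* Since $\kappa>0$, only finitely many $m$ matter in Definition 2, locally uniformly in $S$. So $R^*$ is continuous in $S$. Choose $\vartheta<1$ and $\eta>0$ with $R<(1-\eta)R^*(\kappa,S_0)$, where $S_0=\vartheta S$. In this proof, $\gamma$, $\Phi_0$, $N$ and $r_I$ refer to the SNR $S_0$.

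*The code.* Split the frame into $N$ blocks of lengths $\ell_k=n/N+O(1)$. A message is a tuple $(v_I)$ with $1\le v_I\le\lfloor e^{nr_I}\rfloor$. For each block $k$ and each value of $(v_I)_{I\ni k}$, draw an independent label uniformly from the sphere of squared radius $\ell_kS$ in $\mathbb R^{\ell_k}$. A codeword is the concatenation of its labels.

Inside block $k$, the state is $(v_I)_{I\ni k}$. Between two blocks, it consists of the components that they have in common. By (13), the width and the rate are as required for large $n$. The codewords are almost surely distinct.

*The pair-wise terms.* Equal energy gives $\cos^2\theta=\|d\|^2/(4nS)$ and $\beta=\sqrt{nx(d)}\,(1-az/\sqrt{nS})$. Choose $\zeta\in(0,1)$ with $\vartheta':=(1-\zeta)^2/(1+\zeta)>\vartheta$. Outside an event of exponentially small probability, $z\le\zeta\sqrt{nS}$ and $r^2\le(1+\zeta)n$. For such parameters and large $n$, (2) and convexity of $\varphi$ give
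$$
p_2(s,d)\le e^{-(n-2)\varphi(\vartheta'x(d))}\le e^{-n\varphi(\vartheta x(d))}=\exp\Big(-n\gamma\Big(\frac{S_0\|d\|^2}{4nS}\Big)\Big). \tag{15}
$$

*The ensemble average.* For two distinct messages, let $T$ be the union of the intervals $I$ with $v_I\ne v'_I$. The labels agree outside $T$ and are independent on $T$. Write the squared distance on block $k\in T$ as $4\ell_kS\delta_k$. The $\delta_k$ are independent, and (2) gives $\Pr\{\delta_k\le\delta\}\le e^{-(\ell_k-1)\psi(\delta)}$. Splitting $[0,1]$ into $\ell_k$ equal parts, we obtain for every $\nu\ge0$
$$
\mathbb Ee^{-\nu\ell_k\delta_k}\le\ell_ke^\nu\exp\big(-(\ell_k-1)\min_\delta[\psi(\delta)+\nu\delta]\big). \tag{16}
$$

Let $T'$ be a maximal interval of $T$, and put $\lambda=|T'|/N$. Let $\delta_*$ be the minimizer for $\Phi_0(\lambda)$, and put $t_*=\lambda S_0\delta_*$ and $\nu=S_0\gamma'(t_*)$. By stationarity, $\delta_*$ also minimizes $\psi(\delta)+\nu\delta$. Bound $\gamma$ from below by its tangent at $t_*$ and apply (16). This yields
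$$
\mathbb E\exp\Big(-n\gamma\Big(\frac{S_0}n\sum_{k\in T'}\ell_k\delta_k\Big)\Big)\le e^{-n\Phi_0(\lambda)+o(n)}.
$$

By superadditivity of $\gamma$ and independence, the last expression in (15) has expectation at most $\exp(-n\sum_{T'}\Phi_0(|T'|/N)+o(n))$. For a given message, (13) shows that at most $\exp(n(1-\eta)\sum_{T'}\Phi_0(|T'|/N))$ other messages produce the set $T$. Sum (15) over $s'\neq s$ and average over $s$. The resulting bound does not depend on $(z,r)$, and its expectation is at most
$$
2^Ne^{-n\eta\Phi_0(1/N)+o(n)}.
$$
Some code with distinct codewords achieves at most this value. Adding the probability of the exceptional parameters proves the theorem. ∎

### C. Reduction to Subexponential Trellises

**Corollary 1.** Impose either the maximal or the average energy constraint $nS$. For every $\kappa\ge0$, the supremum of the rates certified with width at most $e^{\kappa n+o(n)}$ is $R^*(\kappa,S)$. For all four bounds, $R^*(0,S)=R_0(S)$. As $\kappa\to0$ with $S$ fixed,
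$$
R^*(\kappa,S)=R_0(S)+\delta_0\sqrt{(2a+bS)S\kappa}+O(\kappa). \tag{17}
$$

*Proof.* Equation (5) gives $R^*(0,S)=R_0(S)$. Theorems 1 and 2 give the first assertion. For $\kappa=0$, apply Theorem 2 with width exponents that decrease to zero slowly enough.

By (4), $m\gamma(S\delta/m)=S\delta/2+(2a+bS)S\delta^2/(4m)+O(m^{-2})$, uniformly for $0\le\delta\le\frac12$. The minimum in (5) is nondegenerate, so
$$
F_m(S)=R_0(S)+\frac{(2a+bS)S\delta_0^2}{4m}+O(m^{-2}).
$$
Adding $(m-1)\kappa$ and minimizing over $m$ gives (17) when $(a,b)\neq(0,0)$. For the UB, $F_m=R_0$ for every $m$. ∎

The next corollary shows that the loss comes from applying the bounds to the whole frame.

**Corollary 2.** Let $R_0(S)<R<\frac12\ln(1+S)$. There are trellis codes with equal energies $nS$, rate at least $R$ and width polynomial in $n$, for which all four bounds tend to one, although $\Pr\{E\}\le1/n$ for large $n$.

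*Proof.* For the TSB, $\psi(\delta)+\gamma(S\delta)=-\frac12\ln(4\delta(1-(1+S)\delta))$. Hence $F_1(S)=\frac12\ln(1+S)$, and $R^*(\kappa,S)=F_1(S)$ for $\kappa=F_1(S)$. Theorem 2 supplies codes of every large length $\ell$ whose TSB is at most $e^{-c\ell}$.

Take a Cartesian product of such codes, with total length $n$ and individual lengths between $\ell_0=\lceil(2/c)\ln n\rceil$ and $2\ell_0$. Its width is at most $e^{2\kappa\ell_0}$. Summing the TSBs of the factors gives $\Pr\{E\}\le1/n$. By Theorem 1, the four bounds for the whole frame tend to one. ∎

## IV. Monotone Spectrum Bounds

We now ask whether a different function of the distance spectrum could pass the cutoff rate.

**Definition 3.** The *cumulative spectrum* of $\mathcal C$ is
$$
A_{\mathcal C}(D)=\frac1M\big|\{(s,s'):0<\|s-s'\|^2\le D\}\big|.
$$
A *monotone spectrum bound*, for given $n$ and $S$, is a functional $\Psi$ of this function with two properties:

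1. $\Psi(A)\le\Psi(A')$ whenever $A\le A'$ pointwise.
2. $\Psi(A_{\mathcal C})\ge\Pr\{E\}$ for every binary linear code of length $n$ modulated to $\{\pm\sqrt S\}^n$.

The first property says that the bound does not decrease when neighbors are added or moved closer. The second holds for any bound that is valid for general codes. The UB and the SB, in the form $U^+$, are examples.

### A. General Codes

We use a form of the classical cutoff-rate inequality.

**Lemma 7.** Let $\mu>0$, and let $H\subset\mathbb R^n$ be a nonempty finite set with energies at most $nS_1$. Then some $s\in H$ satisfies
$$
\sum_{s'\in H}e^{-\mu\|s-s'\|^2}\ge|H|e^{-nR_0(8\mu S_1)}.
$$

*Proof.* Put $\sigma^2=1/(8\mu)$. Let $f_s$ and $g$ be the square roots of the densities of $\mathcal N(s,\sigma^2I)$ and $\mathcal N(0,\frac{1-\delta}\delta\sigma^2I)$, where $0<\delta\le\frac12$. Gaussian integration gives
$$
\langle f_s,f_{s'}\rangle=e^{-\mu\|s-s'\|^2},\qquad\langle f_s,g\rangle^2=e^{-n\psi(\delta)-4\mu\delta\|s\|^2}.
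$$
Apply $\|\sum_sf_s\|^2\ge\langle\sum_sf_s,g\rangle^2$ and optimize over $\delta$. ∎

**Theorem 3.** Let $R>R_0(S)$. There exist $\kappa>0$ and modulated binary linear codes $\mathcal B_n\subset\{\pm\sqrt S\}^n$ with the following properties.

1. The ML error probability of $\mathcal B_n$ tends to one.
2. For all large $n$, every trellis code $\mathcal C$ of length $n$, rate at least $R$, average energy at most $nS$ and width at most $e^{\kappa n}$ satisfies $A_{\mathcal C}(D)\ge A_{\mathcal B_n}(D)$ for all $D$.

Consequently, every monotone spectrum bound is at least $1-o(1)$ on all such codes $\mathcal C$.

*Proof.* Choose $\mu>\mu'>1/8$, $S_1>S$ and $\eta>0$ with $R\ge R_0(8\mu S_1)+5\eta$. Let $m$ be a large integer, to be fixed in Step 3, and put $\kappa=\eta/m$.

*Step 1: The spectrum of $\mathcal C$.* Consider the codewords $s$ of energy at most $nS_1$. For $1\le j<m$, let $i_j$ be the first index at which the cumulative energy of $s$ reaches $jnS_1/m$, or $n$ if there is none. Put $i_0=0$ and $i_m=n$. Classify these codewords by the indices $i_j$, the integers $\lfloor s_{i_j}\rfloor$ and the states after the stages $i_j$. For large $n$, there are at most $e^{2\eta n}$ classes.

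Call $s$ *rich* if $\sum_{s'}e^{-\mu\|s-s'\|^2}\ge e^{2\eta n}$, the sum being over its class. Lemma 7, applied to the members of a class that are not rich, shows that they number fewer than $e^{n(R-3\eta)}$. By Markov's inequality, a fraction at least $\pi=(1-S/S_1)/2$ of all codewords are therefore rich, for large $n$.

Fix a rich $s$. Let $V_j$ be the set of restrictions of members of its class to $I_j=(i_{j-1},i_j]$. The states at the cuts agree, so every element of $V_1\times\dots\times V_m$ is a codeword. Squared distances within $V_j$ are at most $\Lambda=4nS_1/m+1$. Also,
$$
\prod_jZ_j\ge e^{2\eta n},\qquad Z_j:=\sum_{v\in V_j}e^{-\mu\|v-s_{I_j}\|^2}.
$$
Round the squared distances up to integers. For some $0\le D_j\le\Lambda+1$, the number $n_j$ of elements of $V_j$ within squared distance $D_j$ of $s_{I_j}$ is then at least $Z_je^{\mu(D_j-1)}/(\Lambda+2)$. Thus $\sum_j(\ln n_j-\mu D_j)\ge\eta n$ for large $n$.

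Reorder the windows so that the terms of this sum are non-increasing. The first $k$ terms then sum to at least $k\eta n/m$. Varying only these $k$ windows gives at least $e^{\mu T_k}$ codewords, including $s$, within squared distance
$$
T_k=D_1+\dots+D_k+\frac{k\eta n}{\mu m}
$$
of $s$. We have $T_0=0$ and $T_m\ge\eta n/\mu$. For large $n$, successive values differ by at most $Kn/m$, where $K=4S_1+1+\eta/\mu$. Therefore
$$
A_{\mathcal C}(D)\ge\pi\big(e^{\mu(D-Kn/m)}-1\big)\qquad\text{for }0\le D\le\eta n/\mu. \tag{18}
$$

*Step 2: The code $\mathcal B_n$.* Repeating a bit $q$ times gives two signals at squared distance $\Delta=4qS$. The equivocation of a bit is at least its error probability. So the resulting symmetric binary-input channel has capacity at most $\ln2-Q(\sqrt\Delta/2)$.

Put $\omega=e^{1-\mu'\Delta}$, and let $h$ be the binary entropy function in nats. Since $\mu'>1/8$, (2) allows us to fix $q$ so large that $\omega<1/2$ and
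$$
h(\omega)\le\omega\ln(e/\omega)=\omega\mu'\Delta<Q(\sqrt\Delta/2).
$$
Let $L=\lfloor\nu n\rfloor$, where $\nu=\min\{1/q,\eta/(\mu\Delta)\}$. The Gilbert–Varshamov bound gives a binary linear code of length $L$, minimum distance at least $\omega L$ and rate at least $\ln2-h(\omega)-o(1)$. Repeat each bit $q$ times, pad with zeros to length $n$, and modulate. This is $\mathcal B_n$.

The rate of the length-$L$ code exceeds the capacity of the binary-input channel by a constant. By Wolfowitz's strong converse for memoryless channels (see [13]), the ML error probability tends to one.

*Step 3: Comparison.* The function $A_{\mathcal B_n}(D)$ vanishes for $D<\omega L\Delta$ and is constant for $D\ge L\Delta$. Between these values, with $w=D/\Delta$,
$$
A_{\mathcal B_n}(D)\le\sum_{i\le w}\binom Li\le(eL/w)^w\le(e/\omega)^w=e^{\mu'D}.
$$
The constants $K$, $\omega$, $\nu$ and $\Delta$ do not depend on $m$. Fix $m$ with $\mu K/m<(\mu-\mu')\omega\nu\Delta$. Since $L\Delta\le\eta n/\mu$, (18) gives $A_{\mathcal C}(D)\ge e^{\mu'D}$ throughout $\omega L\Delta\le D\le L\Delta$, for large $n$. As $A_{\mathcal C}$ is nonnegative and non-decreasing, $A_{\mathcal C}\ge A_{\mathcal B_n}$ everywhere. ∎

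### B. Reduction to Binary Codes

**Corollary 3.** If $\mathcal C$ is restricted to subsets of $\{\pm\sqrt S\}^n$, then Theorem 3 holds with $R_0(S)$ replaced by the binary cutoff rate $\ln2-\ln(1+e^{-S/2})$.

*Proof.* In Lemma 7, take for $g$ the normalized sum of $f_s$ over all $s\in\{\pm\sqrt S\}^n$. Then $\langle f_s,g\rangle^2=((1+e^{-4\mu S})/2)^n$ for each such $s$. The rest of the proof of Theorem 3 is unchanged. ∎

## V. Numerical Results

Table I gives $F_m(S)$ in bits per symbol at $S=3$. At this SNR the capacity is one bit, and the cutoff rate is about $0.746$ bit. Each entry is the one-dimensional minimum in Definition 2, rounded to three decimals.

**Table I.** Values of $F_m(3)/\ln2$.

| Bound | $m=1$ | $2$ | $3$ | $4$ | $8$ | $\infty$ |
|---|---|---|---|---|---|---|
| UB | 0.746 | 0.746 | 0.746 | 0.746 | 0.746 | 0.746 |
| TB | 0.855 | 0.803 | 0.784 | 0.775 | 0.761 | 0.746 |
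| SB | 0.917 | 0.834 | 0.805 | 0.790 | 0.768 | 0.746 |
| TSB | 1.000 | 0.883 | 0.840 | 0.817 | 0.782 | 0.746 |

The column $m=1$ is the limit of each bound when the width is unrestricted. Only the TSB reaches capacity, and the column $m=2$ shows that it needs about $2^{0.117n}$ states to do so. With $2^{0.01n}$ states, the entry for $m=4$ already restricts it to less than $0.848$ bit. By Corollary 2, polynomially many states suffice for reliable transmission at any fixed rate below one bit.

## VI. Conclusions

We have determined the largest asymptotic rate that the SB, the TB and the TSB can certify under an energy constraint, as a function of trellis width. When the product error trellis can be processed in subexponential time, this rate is the cutoff rate. At low SNR, where $R_0(S)\sim S/4$ and the capacity is asymptotic to $S/2$, the loss approaches 3 dB. On such trellises, no bound that is monotone in the full cumulative spectrum passes the cutoff rate either.

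These results concern long frames at a fixed SNR, and they do not exclude gains at short lengths such as those studied in [8]. Theorem 3 does not cover bounds that use the positions of error events. Corollary 2 shows that, for suitable codes, this information recovers the whole gap to capacity.
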